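# How Little Lenience Guarantees: Arbitrary Success Probabilities Below a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

A lenient learner rates an action by the best of $N$ sampled rewards. Panait, Tuyls and Luke proved that, in an infinite-population model of cooperative coevolution, two such learners find a unique optimum with high probability once $N$ is large. This paper shows that, below an explicit threshold, the probability of success can depend on $N$ arbitrarily. We consider $n\times n$ common-payoff games whose optimum exceeds every other payoff by at least a fraction $\delta$ of the payoff range. Both agents use the same $N$ and start uniformly at random. With $\lambda=2n\ln(1/\delta)/N$, the success probability is always at least $e^{-\lambda}$. Conversely, for fixed $\delta,\varepsilon$ and large $n$, every sequence $p_1,p_2,\ldots$ in $[0,1]$ is matched by the success probabilities of a single game, to within $e^{-\lambda}(1+\lambda+\lambda^2/2+\lambda^3/6)+\varepsilon$ at every $N$. Hence, as $n\to\infty$ and then $\varepsilon\to0$, all patterns occur with error $\varepsilon$ up to $N=(2+o(1))\,n\ln(1/\delta)/\ln(1/\varepsilon)$, and no further. Both bounds extend to the model of lenient Q-learning as its temperature tends to zero. Our games have deterministic rewards, but rely on very small payoff differences.

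**Keywords:** multiagent learning, lenience, cooperative coevolution, replicator dynamics, basins of attraction, lower bounds

## 1. Introduction

Agents that learn concurrently may discard their best action because it does badly with the teammate's current behavior (Wiegand, 2004). Lenience counters this problem: each agent tries an action $N$ times and retains only the highest reward. Panait, Tuyls and Luke (2008) modeled this rule for cooperative coevolutionary algorithms (CCEAs) and for multiagent Q-learning. Their main theorem says that, in a fixed game with a unique optimum, the CCEA model reaches the optimum with probability tending to one as $N\to\infty$ (see also Panait, 2010). They expected performance to rise with $N$, and the basins of attraction that they computed for two benchmark games agree with this.

Suppose that a designer observes reliable success with five collaborators and with seven. Does anything follow about six? If the team succeeds without lenience, is it safe to add some? One known danger is that optimistic learners mistake luck for quality when rewards or transitions are random (Wei and Luke, 2016; Palmer et al., 2018). That danger is absent from deterministic games.

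We show that both answers are nevertheless negative in large games, for CCEAs and for Q-learning at low temperature. The learners can be made to succeed with high probability at prime values of $N$ and to fail with high probability at all other values, or to succeed only at $N=1$. Any other sequence of probabilities can be prescribed as well. This freedom lasts for a number of levels proportional to the number of actions. To first order for small errors, it ends exactly where a quantitative form of the convergence theorem forbids it. The proof builds a game in which the learning process measures its own level of lenience and then looks up its outcome in a table stored in the payoffs.

Earlier quantitative results concern particular games. Panageas and Piliouras (2016) estimated basin volumes for non-lenient replicator dynamics in small coordination games. Li (2026) derived an optimism threshold for an exponential-mean update in a Stag Hunt. In a different sampling model, Arigapudi et al. (2021) showed that the sample size can change the stability of an equilibrium. Closer in spirit, Andrade et al. (2021) approximated arbitrary dynamical systems by replicator dynamics in general matrix games, and Hirota (2026) studied noncomputable basin probabilities. We know of no earlier result that prescribes the dependence on $N$. The form of our statement is borrowed from the "anything can happen" theorems of voting theory (Saari, 1989).

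Section 2 recalls the models and develops three general tools. Section 3 quantifies the convergence guarantee. Section 4 constructs games that measure $N$, and Section 5 uses them to prove the main theorem. Section 6 discusses its scope.

## 2. Background

### 2.1 Models of Lenient Learners

One agent chooses a row of a matrix $A=(a_{ij})$, the other chooses a column, and both receive $a_{ij}$. A *state* is a pair $z=(x,y)$ of probability vectors, and $x(R)$ denotes the mass of a set $R$ of rows. At *level* $N$, the utilities of row $i$ and column $j$ are

$$u_i=\mathbb E\max_{l\le N}a_{i j_l},\qquad w_j=\mathbb E\max_{l\le N}a_{i_l j},$$

where the $j_l$ are drawn independently from $y$ and the $i_l$ from $x$. Let $\bar u=\sum_k x_ku_k$. The two models of Panait et al. (2008) are

$$x_i^{(t+1)}=x_i^{(t)}\,u_i/\bar u\qquad\text{(CCEA, for positive payoffs)},\tag{1}$$

$$\dot x_i/x_i=\frac{\alpha}{\tau}(u_i-\bar u)+\alpha\sum_kx_k\ln\frac{x_k}{x_i}\qquad\text{(Q-learning)},\tag{2}$$

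with the corresponding equations for $y$. Here $\alpha>0$ is the learning rate and $\tau>0$ is the temperature.

Let $A$ be $n\times n$ with a unique largest entry, at $(i^\star,j^\star)$. Its *gap* is the difference between its two largest entries divided by the difference between its largest and smallest entries. Draw the initial $x$ and $y$ independently and uniformly from the simplex. We write $P_N(A)$ for the probability that Equation 1 converges to $(i^\star,j^\star)$. Equation 2 never stops exploring, so we let $P_N^\tau(A)$ be the probability that $x_{i^\star}$ and $y_{j^\star}$ both exceed $1/2$ from some time on.

### 2.2 The Lenient Flow

We analyze both models through the *flow*

$$\dot x_i=x_i(u_i-\bar u),\qquad \dot y_j=y_j(w_j-\bar w).$$

It satisfies $\frac{d}{dt}\ln(x_i/x_k)=u_i-u_k$. Identical rows therefore keep their ratio and may be merged, and so may identical columns. Unless stated otherwise, orbits are orbits of the flow.

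**Definition 1** *A nonempty block $\Pi=R\times S$ is a plateau of a matrix $C$ if $C$ has a constant value $c$ on it, and $c_{ij}<c$ whenever exactly one of $i\in R$ and $j\in S$ holds. Its basin is the set of states from which $x(R)$ and $y(S)$ tend to $1$.*

**Lemma 1** *Every orbit in the basin of a plateau converges, and the plateau's actions that start with positive mass have positive mass in the limit. The basin is open. The limit is continuous in the initial state and in the matrix, among matrices with this plateau.*

**Proof** By continuity there are $\mu>0$ and $\rho\in(0,1/2)$ with the following property at all levels $1,\ldots,N$. If $y(S)>1-\rho$, then each row in $R$ has a utility at least $\mu$ above that of each other row, and symmetrically for columns. Call $\{x(R),y(S)>1-\rho\}$ a *trap*.

The trap is forward invariant, and within it the odds against $R$ and against $S$ decay at least as fast as $e^{-\mu t}$. Utilities of rows in $R$ differ by $O(1-y(S))$, so their log-ratios converge exponentially fast, and likewise for $S$. The basin consists of the states that reach the trap in finite time. All these estimates are locally uniform in the state and the matrix. ■

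**Lemma 2** *Let an interior state $z$ lie in the basin of a plateau $R\times S$ of $A$. For all large $L$, Equation 1 for the payoffs $a_{ij}+L$, started at $z$, has $x(R),y(S)\to1$. For all small $\tau$, Equation 2 started at $z$ has $x(R),y(S)>1/2$ from some time on.*

**Proof** One generation changes $x_i$ by $x_i(u_i-\bar u)/(L+\bar u)$, where the utilities are those of $A$. Up to $O(L^{-2})$, this is an Euler step of length $1/L$ for the flow. For large $L$ the iterates thus enter the trap, where the odds against $R$ and $S$ shrink geometrically.

After time is rescaled by $\alpha/\tau$, Equation 2 differs from the flow by at most $\tau(1+\ln n)$ in each coordinate. For small $\tau$ its solution reaches $\{x(R),y(S)>1-\rho/2\}$. It stays there, because in the trap $\frac d{dt}x(R)\ge\mu\,x(R)(1-x(R))-O(\tau)$, and similarly for $y(S)$. ■

Adding $L$ changes neither the gap, the flow, nor Equation 2.

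The next lemma lets one matrix run two games in succession. It is a standard separation of time scales, which we prove in the form needed here.

**Lemma 3** *Let $C$ equal $c$ on $R\times S$. Let $\Omega$ be the set of states supported on $R\times S$ at which all other actions have $C$-utility below $c$. Suppose that the $C$-orbit of $z$ converges to $\zeta\in\Omega$. Let $\zeta(t)$ be the orbit of $\zeta$ under another matrix $C'$, and let $z_\gamma(t)$ be the orbit of $z$ under $C+\gamma C'$.*

*(a) If $T>0$ and $\zeta(t)\in\Omega$ on $[0,T]$, then $z_\gamma(T/\gamma)\to\zeta(T)$ as $\gamma\downarrow0$.*

*(b) Suppose that $\zeta$ is in the basin of a plateau $\Pi$ of the restriction of $C'$ to $R\times S$, and that $\Omega$ contains the orbit of $\zeta$ and all states supported on $\Pi$. Then for all small $\gamma>0$, $\Pi$ is a plateau of $C+\gamma C'$ and $z$ is in its basin.*

**Proof** Let $m=2-x(R)-y(S)$, and let $\hat z$ be the state conditioned on $R\times S$. Within the face supported on $R\times S$, choose a compact neighborhood $\Omega'\subset\Omega$ of the orbit under consideration, and in (b) also of the states supported on $\Pi$. There is $\nu>0$ such that, whenever $\hat z\in\Omega'$ and $m,\gamma$ are small,

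$$\dot m\le-\nu m,\qquad \frac{d\hat z}{dt}=\gamma\,\Phi(\hat z)+O(m),$$

where $\Phi$ is the polynomial vector field of $C'$.

Given $\theta>0$, choose $t_0$ at which the $C$-orbit of $z$ has $m<\theta$ and $|\hat z-\zeta|<\theta$. The same holds for $z_\gamma(t_0)$ when $\gamma$ is small. While $\hat z\in\Omega'$ we have $m\le\theta e^{-\nu(t-t_0)}$, so Gronwall's inequality gives

$$|\hat z(t)-\zeta(\gamma(t-t_0))|=O(\theta)\qquad(t_0\le t\le T/\gamma),$$

with a constant independent of $\theta$ and $\gamma$. For small $\theta$ this keeps $\hat z$ in $\Omega'$, and (a) follows.

In (b), $\Pi$ is a plateau for small $\gamma$ because its pure states lie in $\Omega$. Choose a trap of $\Pi$ for $C'$ inside $\Omega'$, and choose $T>0$ with $\zeta(T)$ in that trap. At time $T/\gamma$, the state $\hat z$ is in the trap and $m=o(\gamma)$. The utility margin $\gamma\mu$ then exceeds twice the $O(m)$ error. Hence $\hat z$ stays in the trap, $m$ keeps decaying, and all mass outside $\Pi$ vanishes. ■

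When $R\times S$ is a plateau of $C$, the set $\Omega$ is the entire face, so the conditions involving $\Omega$ hold automatically.

## 3. What Lenience Guarantees

For $\delta\in(0,1)$, define

$$\lambda_N=\frac{2n\ln(1/\delta)}{N}.$$

The following bound comes from the argument of Panait et al. (2008, Theorem 2), with the constants made explicit.

**Theorem 1** *If $A$ has positive entries and gap at least $\delta$, then $P_N(A)\ge e^{-\lambda_N}$ and $\liminf_{\tau\to0}P_N^\tau(A)\ge e^{-\lambda_N}$.*

**Proof** Measure utilities on the scale where the smallest payoff is $0$ and the largest is $1$. If $y_{j^\star}>1-\delta^{1/N}$, then

$$u_{i^\star}\ge1-(1-y_{j^\star})^N>1-\delta\ge u_i\qquad(i\ne i^\star),$$

and symmetrically for columns. If both optimal actions start above $1-\delta^{1/N}$, both keep increasing, with utility margins bounded away from zero. Both then tend to $1$, under Equation 1 and under the flow. This initial event has probability $\delta^{2(n-1)/N}\ge e^{-\lambda_N}$. Lemma 2 and Fatou's lemma give the second claim. ■

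At a single level, no larger function of $\lambda_N$ can replace $e^{-\lambda_N}$.

**Proposition 1** *Fix $\lambda,\varepsilon>0$. For all small $\delta$ and then all large $n$, some game with positive entries and gap $\delta$ has $P_N\le e^{-\lambda}+\varepsilon$ at $N=\lfloor 2n\ln(1/\delta)/\lambda\rfloor$.*

**Proof** Let $a_{11}=1$, put $0$ elsewhere in the first row and column, and put $1-\delta$ everywhere else. The log-odds of $x_1$ have derivative $\delta-(1-y_1)^N+(1-\delta)y_1^N$, which is increasing in $y_1$, and symmetrically. Once both derivatives are negative, the state is therefore in the basin of the suboptimal plateau.

Put $\ell=\ln(1/\delta)$, $\xi=Nx_1$ and $\upsilon=Ny_1$. As $n\to\infty$, the flow converges on bounded time intervals to

$$\dot\xi=\xi(\delta-e^{-\upsilon}),\qquad\dot\upsilon=\upsilon(\delta-e^{-\xi}).$$

The initial values of $\xi/\ell$ and $\upsilon/\ell$ become independent exponentials of mean $2/\lambda$. With probability $1-e^{-\lambda}$ one of them is below $1$, say $\xi(0)/\ell<a<1$. While $\xi\le a\ell$, the variable $\upsilon$ decays at rate at least $\delta^a-\delta$, so it falls below $\ell/2$ within time $O(\delta^{-a})$. Meanwhile $\xi$ grows by a factor of at most $\exp(O(\delta^{1-a}))$, which tends to $1$ as $\delta\to0$. Both derivatives are then negative. These estimates are uniform on compact sets of such initial values of $(\xi/\ell,\upsilon/\ell)$. Add a large constant to the payoffs and apply Lemma 2. ■

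## 4. Games That Measure the Level of Lenience

We first describe an idealized process made of *stages*. A stage runs the flow of a matrix to its limit on a plateau and then deletes all actions outside the plateau. Lemma 3 will later combine the stages into one game.

### 4.1 Making Actions Rare

Let $I$ be a set of rows, $J$ a set of columns, and $H>0$. The stage in which $I$ *depresses* $J$ has payoff $-1-H$ on $I\times J$, payoff $-1$ in the rest of the rows $I$, and payoff $0$ elsewhere. Columns can depress rows in the same way. Let $\Psi(s)=\int_0^s r^{N-1}(1-r)^{-1}dr$.

**Lemma 4** *Suppose that initially $x(I)=\xi_0$ and $y(J)=\upsilon_0$ lie in $(0,1)$. The stage deletes $I$, and preserves ratios among the other rows, within $J$, and outside $J$. It lowers the log-odds of $J$ by an amount between $H(\Psi(\xi_0)-\Psi(\upsilon_0))$ and $H\Psi(\xi_0)$.*

**Proof** With $\xi=x(I)$ and $\upsilon=y(J)$, the flow is

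$$\dot\xi=-\xi(1-\xi)(1+H\upsilon^N),\qquad\dot\upsilon=-\upsilon(1-\upsilon)H\xi^N .$$

Thus $\xi\to0$ and $\frac d{dt}(\Psi(\xi)-\Psi(\upsilon))=-\xi^N$. The log-odds fall by $H\int_0^\infty\xi^Ndt=H(\Psi(\xi_0)-\Psi(\upsilon_0)+\Psi(\upsilon_\infty))$, and $0\le\upsilon_\infty\le\upsilon_0$. ■

### 4.2 A Meter for Lenience

A lenient learner feels a penalty only if all $N$ samples incur it. A penalizing column of mass $q$ therefore has an effect proportional to $q^N$. This reveals $N$ if $q$ is known, but the initial masses are random. Our meter lets a rare column grow until it triggers its own removal. This happens at a mass that, on a logarithmic scale, hardly depends on the initial state.

Partition the rows into $I_1$, $I_2$, the *drivers* $D$ and the *sensors* $E$. Partition the columns into $J_1,J_2,J_3$, the *probes* $G$ and a remainder $F$. Given a large parameter $K$, put $H=K^{5/2}$ and $B=e^K$. The *meter* has four stages. First $J_1$ depresses $D\cup E$. Then $I_1$ depresses $G\cup F$. Then $J_2$ depresses $E$. The last stage uses the matrix

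$$\begin{array}{c|ccc}
 & J_3 & \text{probe } g & F\\ \hline
I_2 & 0&1&0\\
D&0&B&B^2\\
\text{sensor }\sigma&-d_\sigma&-d_\sigma-c_{g\sigma}&B^2
\end{array}$$

which has the plateau $(D\cup E)\times F$.

**Lemma 5** *Fix $M\ge1$, $\kappa>0$ and $\Lambda\ge2$. Let $N\le M$ and $0\le d_\sigma,c_{g\sigma}\le B^\Lambda$. Suppose that the initial state is interior and that:*

- *$x(I_1)$, $y(J_1)$ and $y(J_2)/(1-y(J_1))$ are at least $1/2+\kappa$;*
- *$I_2$, $D$, $J_3$, $F$ and every sensor have mass at least $\kappa$, and $y(G)\ge e^{-K^2}$.*

*For large $K$, the meter ends on $(D\cup E)\times F$ with $x(E)\le e^{-K^2}$, and it preserves ratios within $D$ and within $F$. If initially one probe $g$ holds all but a fraction $e^{-K^{3/2}}$ of the mass of $G$, then at the end every sensor satisfies*

$$\ln\frac{x(D)}{x_\sigma}=L_0+d_\sigma T+c_{g\sigma}Z+O(1).\tag{3}$$

*Here $L_0=O(K^4)$, $K^2/2\le T\le2K^3$ and $Z=B^{-N+o(1)}$ do not depend on $\sigma$. The estimates are uniform as $K\to\infty$, given $M,\kappa,\Lambda$.*

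**Proof** In each of the first three stages, the depressing set has mass at least $1/2+\kappa$ and its target has mass at most $1/2$. The depressing set also has mass at most $1-\kappa$, because it has kept its initial ratio to $I_2$ or $J_3$. By Lemma 4, each target loses $\Theta(K^{5/2})$ in log-odds. At the start of the fourth stage, therefore, $x(E)/x(D)\le e^{-K^2}$, and the ratios

$$X=\frac{x(D)}{x(I_2)},\qquad Q=\frac{y(G)}{y(J_3)},\qquad V=\frac{y(F)}{y(J_3)}$$

all lie in $[e^{-K^3},e^{-K^2}]$. The drivers are identical rows in every stage, and the members of $F$ are identical columns, so their ratios are preserved.

*Equations for the fourth stage.* Drivers weakly dominate sensors, so $x(E)\le e^{-K^2}$ at all times. Samples containing a sensor thus affect column utilities by at most $3NB^\Lambda e^{-K^2}\le e^{-K^2/2}$. Let $\pi=1-(1-x(D))^N$. Then

$$\frac{d\ln Q}{dt}=1+(B-1)\pi+O(e^{-K^2/2}),\qquad \frac{d\ln V}{dt}=B^2\pi+O(e^{-K^2/2}).\tag{4}$$

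Comparing the first two rows of the matrix gives

$$(B-1)\frac{Q+V}{1+Q+V}\le\frac{d\ln X}{dt}\le N(BQ+B^2V).\tag{5}$$

Put $t_0=-\ln(BQ(0))$, $t_1=t_0+4\ln K$ and $t_2=t_1+1$, so that $t_0\ge K^2-K$ and $t_2\le K^3$. Let $r(t)=e^{t-t_0}/B$ and $W(t)=\int_0^t\pi$. On $[0,t_2]$, Equation 4 gives

$$Q=(1+o(1))\,r\,e^{(B-1)W},\qquad V=(1+o(1))\,V(0)\,e^{B^2W}.\tag{6}$$

Write $q=y(G)=Q/(1+Q+V)$. Since $1+V\ge V^{1/B}$ and $V(0)^{-1/B}=1+o(1)$,

$$q\le QV^{-1/B}\le2r\qquad\text{on }[0,t_2].\tag{7}$$

*The probes grow.* As long as $t\le t_0$ and $X\le e^{-K^2/2}$, we have $\pi\le NX$ and so $B^2W=o(1)$. Equations 5 and 6 then give $\ln X\le-K^2+2N+o(1)$, so $X$ cannot reach $e^{-K^2/2}$ by time $t_0$. Consequently

$$y(F)=o(1),\qquad q=(1+o(1))\,r\qquad\text{on }[0,t_0].\tag{8}$$

*The probes are removed.* On $[t_0,t_1]$, Equations 5 and 6 give $d\ln X/dt\ge e^{t-t_0}/2$. Hence $\ln X(t_1)\ge-K^3+(K^4-1)/2\ge1$. As $X$ never decreases, $\pi\ge1/2$ from $t_1$ on.

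The odds against $F$ equal $(1+Q)/V$. By Equation 6 they are at most $3e^{K^3}$ at $t_1$, and by Equation 4 they then decay at rate at least $B^2/3$. Thus $y(F)\to1$ and

$$\int_{t_2}^\infty(1-y(F))\,dt\le e^{-B}.\tag{9}$$

Equation 5 now gives $X\to\infty$, so the stage ends on the stated plateau.

*The sensors record the level.* Define $T=\int_0^\infty(1-y(F))^Ndt$ and $Z=\int_0^\infty q^Ndt$. Equations 7–9 give

$$K^2/2\le T\le2K^3,\qquad(3B)^{-N}\le Z\le(2eK^4/B)^N+e^{-B},\qquad\int_0^\infty q\,dt=O(K^4/B).$$

The utility of a driver exceeds that of sensor $\sigma$ by exactly

$$B\,\Pr(\text{the sample meets }G\text{ but not }F)+d_\sigma(1-y(F))^N+\bar c_\sigma q^N,$$

where $\bar c_\sigma$ is the expected minimum of $c_{g'\sigma}$ over $N$ independent probes $g'$, drawn from $y$ conditioned on $G$. The first term does not depend on $\sigma$ and is at most $NBq$, so its integral is $O(K^4)$.

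The utilities of different probes differ by $O(e^{-K^2/2})$, so their ratios change by a factor $1+o(1)$ on $[0,t_2]$. On that interval, $\bar c_\sigma=c_{g\sigma}+O(B^\Lambda e^{-K^{3/2}})$. Together with Equation 9, this gives $\int\bar c_\sigma q^Ndt=c_{g\sigma}Z+o(1)$.

Finally, $\ln(x(D)/x_\sigma)$ was $O(1)$ initially, and the first three stages added the same $O(K^{5/2})$ for every $\sigma$. This proves Equation 3. ■

Lemma 5 says that a penalty $c_{g\sigma}=B^{m-1/2}$ is negligible when $N\ge m$ and overwhelming when $N<m$. Each sensor can thus compare $N$ with an integer of our choice.

### 4.3 Selecting an Outcome

One meter needs a sensor for every level, which may be more than $n$ actions allow. We use two meters to read the two digits of $N$ in base $k$.

The rows consist of five nonempty sets $I_1,\ldots,I_5$, rows labeled $g=0,\ldots,k-1$, and two rows $r^+,r^-$. The columns consist of five nonempty sets $J_1,\ldots,J_5$, one probe, one driver, and columns $(h,+),(h,-)$ for $h=1,\ldots,k$. Call $j^\circ=(1,+)$ the *exit*, and put

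$$\Pi^+=\{r^+\}\times\{j^\circ\},\qquad\Pi^-=\{r^-\}\times\{(h,-):1\le h\le k\}.$$

An interior state is *ordered* if, for each $l\le4$, the set $I_l$ holds more than half of the mass outside $I_1\cup\dots\cup I_{l-1}$, and likewise for $J_l$. The *coin* of a state is $U=x_{r^+}/(x_{r^+}+x_{r^-})$. The *merged state* is obtained by identifying $r^+$ with $r^-$.

**Lemma 6** *Let $M\le k^2$, $\eta\in(0,1)$ and $p_1,\ldots,p_M\in[0,1]$. For each $N\le M$, let $z_N$ be a random ordered state whose coin is uniform on $(0,1)$ and independent of its merged state. There is a matrix $C$ with plateaus $\Pi^+$ and $\Pi^-$ such that, at every level $N\le M$, the state $z_N$ lies in their basins with probabilities at least $p_N-\eta$ and $1-p_N-\eta$, respectively.*

**Proof** Choose a compact set of merged ordered states that has probability at least $1-\eta/3$ for each $N$, and condition on it. The coin remains uniform and independent. Write $N=kg+h$ with $0\le g<k$ and $1\le h\le k$. Put $\Lambda=k^2+2$.

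*The first meter.* Use parameter $K$, the sets $I_1,I_2,J_1,J_2,J_3$, and the single probe. The sensors are the rows $g'=0,\ldots,k-1$, with

$$c_{g'}=B^{kg'+1/2},\qquad d_{g'}=(k-g')K^{11}.$$

All other rows form $D$, and all other columns form $F$. By compactness, Lemma 5 applies with some $\kappa$ independent of $K$.

For $g'\le g$ we have $c_{g'}Z=o(1)$, while for $g'>g$ we have $c_{g'}Z\ge B^{1/3}$. The right side of Equation 3 is therefore smallest at $g'=g$, by a margin of at least $K^{13}/3$, and its value there is $O(K^{14})$. Row $g$ ends with mass at least $e^{-K^{16}}$, and with all but a fraction $e^{-K^{12}}$ of the sensors' mass.

*The second meter.* Exchange the roles of rows and columns, and use the parameter $K'=K^8$, with $B'=e^{K'}$. The sets $J_4,J_5$ act as $I_1,I_2$, and the sets $I_3,I_4,I_5$ act as $J_1,J_2,J_3$. The former sensors are now the probes, $F=\{r^+,r^-\}$, and $D$ is the driver column. The sensors are the columns $(h',\pm)$, with

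$$d_{(h',\pm)}=k-h',\qquad c_{g',(h',\pm)}=(B')^{kg'+h'-1/2}+(B')^{k^2+1}\max(\mp\theta_{kg'+h'},0).$$

Here $\theta\in[-1,1]^M$ is a parameter, and $\theta_m=0$ for $m>M$.

The first meter left its sensors with total mass $o(1)$ and preserved the ratios among all other surviving actions. The hypotheses of Lemma 5 that involve $\kappa$ therefore hold again, with a constant independent of $K$. The two hypotheses on the probes hold because $(K')^2=K^{16}$ and $(K')^{3/2}=K^{12}$.

Suppose that $\theta_N=1$. In Equation 3, sensor $(h,+)$ has $cZ=o(1)$. Sensor $(h,-)$ and all sensors with $h'>h$ have $cZ\ge(B')^{1/3}$. Sensors with $h'<h$ lose at least $T-O(1)$ more than $(h,+)$ does. Hence $(h,+)$ ends with a share $1-o(1)$ of the sensors' mass, whatever the other coordinates of $\theta$ are. If $\theta_N=-1$, the same is true of $(h,-)$.

*Tuning the probabilities.* A ninth stage pays $-1$ in the driver column and $0$ elsewhere. It deletes that column and preserves all other ratios. Let $Y^+$ be the resulting mass of the columns $(h',+)$, and let $\varphi_N(\theta)$ be its expectation at level $N$. By Lemma 1 and dominated convergence, $\varphi_N$ is continuous. Fix $K$ so large that, for all $N\le M$, we have $\varphi_N\le\eta/3$ when $\theta_N=-1$ and $\varphi_N\ge1-\eta/3$ when $\theta_N=1$.

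The Poincaré–Miranda theorem (see Kulpa, 1997) states that a continuous map $[-1,1]^M\to\mathbb R^M$ has a zero if, for each $N$, its $N$th coordinate is nonpositive on $\{\theta_N=-1\}$ and nonnegative on $\{\theta_N=1\}$. Apply it to $\varphi_N-p_N'$, where $p_N'$ is the point of $[\eta/3,1-\eta/3]$ nearest to $p_N$. We obtain $\theta$ with $|\varphi_N(\theta)-p_N|\le\eta/3$ for all $N\le M$.

*Tossing the coin.* The rows $r^\pm$ have been identical in all stages so far. Thus $U$ is unchanged and independent of $Y^+$, which gives

$$\Pr(U+Y^+>1)=\varphi_N(\theta),\qquad\Pr(U+Y^+<1)=1-\varphi_N(\theta).$$

The tenth stage pays $1$ if the signs of the row and the column agree, and $0$ otherwise. Let $\xi,\upsilon$ be the log-odds of the plus sign in the two populations. Then $\dot\xi=\psi(\upsilon)$ and $\dot\upsilon=\psi(\xi)$, where $\psi(\ln\frac y{1-y})=y^N-(1-y)^N$ is odd and strictly increasing. So $|\xi-\upsilon|$ never increases, and $\xi+\upsilon$ increases whenever it is positive. A positive sum tends to infinity, since otherwise the orbit would stay in a compact set on which the sum's derivative is positive. The negative case is symmetric. The stage therefore ends on the plus block if $U+Y^+>1$, and on $\Pi^-$ if $U+Y^+<1$.

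An eleventh stage pays $1$ at $(r^+,j^\circ)$ and $0$ elsewhere. It takes the plus block to $\Pi^+$ and leaves $\Pi^-$ alone.

*Combining the stages.* Extend the stage matrices $C_1,\ldots,C_{11}$ by zeros and set

$$C=C_1+\gamma_1\bigl(C_2+\gamma_2(\cdots+\gamma_{10}C_{11})\bigr).$$

Choose $\gamma_{10},\gamma_9,\ldots,\gamma_1$ in this order. At each choice, Lemma 3(b) shows that any given state with outcome $\Pi^+$ or $\Pi^-$ keeps that outcome for all small values of the parameter. By Fatou's lemma, each choice can be made at a loss of at most $\eta/30$ in each of the $2M$ probabilities. The three sources of error total at most $\eta$. ■

## 5. Games with Prescribed Success Probabilities

The outcome $\Pi^+$ must now lead to an optimum with gap $\delta$, and the learners must rarely find that optimum by any other route. These demands compete, since lenient learners notice any path that leads there. A path with one intermediate row turns out to hide the optimum with the same exponent as in Theorem 1.

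Call the actions of Section 4.3 *inner*. Add rows $i^\circ,i^\star$ and a column $j^\star$. With $b=1-\delta$, let $A_0$ be the matrix

$$\begin{array}{c|ccc}
&\text{other inner columns}&j^\circ&j^\star\\ \hline
\text{inner rows}&b&b&0\\
i^\circ&0&b&b\\
i^\star&0&0&1
\end{array}$$

Let $X^\circ,X^\star,Y^\circ,Y^\star$ be the masses of $i^\circ,i^\star,j^\circ,j^\star$, each divided by the total inner mass of its population. Put $X=X^\circ+X^\star$ and $V=X+Y^\star$.

**Lemma 7** *Fix $\delta,\beta\in(0,1)$, and let $s=\min\{(1-\beta)\ln(1/\delta)/N,\ 1/(\beta n)\}$. The following holds for all large $n$ and all $N$. If an interior state has $V+Y^\circ\le2(1-\beta)s$, then its $A_0$-orbit converges to a state whose support is the set of inner actions and which has $Y^\circ\le2s$. Ratios among inner rows, and among inner columns other than $j^\circ$, are preserved.*

**Proof** The function $f(v)=(1-v)^N$ is convex and decreasing on $[0,1]$. Since $Ns\le(1-\beta)\ln(1/\delta)$ and $s\le1/(\beta n)$, there is $\nu=\nu(\delta,\beta)>0$ such that $f(s)-\delta\ge\nu$ and $bf(2s)\ge\nu$ for all large $n$ and all $N$.

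Suppose that $V+Y^\circ\le2s$. Every inner action has utility in $[b-V,b]$. Hence $d\ln Y^\circ/dt\le V$, and

$$\dot V\le V^2+X^\star\bigl(\delta-f(Y^\star)\bigr)-X^\circ\, b\,f(Y^\star+Y^\circ)+Y^\star\bigl(\delta-f(X)\bigr).\tag{10}$$

We claim that $\dot V\le V^2-\nu V$. If $X\le s$ and $Y^\star\le s$, this follows term by term.

Otherwise $s$ lies between $X$ and $Y^\star$, because $X+Y^\star\le2s$. Use $-bf\le\delta-f$, the monotonicity of $f$, and Jensen's inequality in Equation 10:

$$\dot V-V^2\le\delta V-Xf(Y^\star+Y^\circ)-Y^\star f(X)\le V\left(\delta-f\Bigl(\frac{X(2Y^\star+Y^\circ)}V\Bigr)\right).$$

Since $Y^\circ\le2s-V$,

$$sV-X(2Y^\star+Y^\circ)\ge sV-X(2s+Y^\star-X)=(s-X)(Y^\star-X)\ge0.$$

The argument of $f$ is thus at most $s$, which proves the claim.

For large $n$ we have $2s\le\nu/2$. While $V+Y^\circ\le2s$, the quantity $V$ therefore decays at rate at least $\nu/2$, and $Y^\circ$ grows by a total factor of at most $e^{4s/\nu}<1/(1-\beta)$. So $V+Y^\circ$ never reaches $2s$. As $V$ is integrable, all inner log-ratios converge. Ratios of identical actions do not change. ■

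We can now prove the main result. Let

$$\Gamma(\lambda)=e^{-\lambda}\left(1+\lambda+\frac{\lambda^2}2+\frac{\lambda^3}6\right),$$

the probability that a sum of four independent standard exponentials exceeds $\lambda$.

**Theorem 2** *For $\delta,\varepsilon\in(0,1)$ there is $n_0$ with the following property. For every $n\ge n_0$ and every sequence $p_1,p_2,\ldots$ in $[0,1]$, there is an $n\times n$ game $A$ with positive entries, a unique optimum and gap $\delta$ such that*

$$|P_N(A)-p_N|\le\Gamma(\lambda_N)+\varepsilon\qquad\text{for all }N\ge1.$$

*For the same game and all sufficiently small $\tau$, the probabilities $P_N^\tau(A)$ satisfy the same inequalities.*

**Proof** Put $\eta=\varepsilon/5$. Choose $M=O(n)$ such that $\Gamma(\lambda_N)\ge1-\varepsilon$ for $N>M$. Only the levels $N\le M$ need attention. Let $k=\lceil\sqrt M\,\rceil$. Give $I_l$ and $J_l$ each $\lfloor2n/3^l\rfloor$ actions for $l\le4$, and let $I_5$ and $J_5$ fill the game up to size $n\times n$. This is possible for large $n$, since all other actions number $O(\sqrt n)$.

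*The optimum is initially hidden.* Choose $\beta$ so small that

$$\Gamma\bigl(\min\{(1-\beta)^2\lambda,\ 2(1-\beta)/\beta\}\bigr)\le\Gamma(\lambda)+\eta\qquad\text{for all }\lambda>0.$$

For $\lambda=\lambda_N$, the minimum equals $2(1-\beta)ns$. Let $\mathcal H_N$ be the event that the initial state satisfies the hypothesis of Lemma 7, and that $x(I_l)$ and $y(J_l)$ are within $10^{-3}$ of $2/3^l$ for all $l\le4$.

A uniform point of the simplex is a normalized vector of independent standard exponentials. So the masses of $I_l$ and $J_l$ converge in probability to $2/3^l$, and $n(V+Y^\circ)$ converges in distribution to a sum of four exponentials. The limiting distribution is continuous, so the distribution functions converge uniformly. For large $n$ and all $N$,

$$\Pr(\mathcal H_N)\ge1-\Gamma(\lambda_N)-2\eta.\tag{11}$$

Condition on $\mathcal H_N$, which has positive probability, and let $z_N$ be the limit given by Lemma 7. Its masses differ from the initial ones by $O(1/n)$ in total, so it is ordered for large $n$. These requirements fix $n_0$, independently of the sequence $(p_N)$.

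The exponential representation also shows that the initial coin is uniform and independent of the merged state. The event $\mathcal H_N$ depends only on the merged state, and $r^\pm$ are identical rows of $A_0$. Thus Lemma 6 applies to the states $z_N$ and supplies a matrix $C$.

*The game.* Let $C'$ equal $C-\max C-2$ on the inner block, $-1$ at $(i^\circ,j^\circ)$, and $0$ elsewhere. Put $A_\gamma=A_0+\gamma C'$. For small $\gamma>0$, its inner entries lie in $(0,b-2\gamma]$ and its gap is $\delta$. We apply Lemma 3 to $A_0$ and $C'$, with the inner block as $R\times S$. The set $\Omega$ consists of the inner states with $y_{j^\circ}<1$. It contains the whole $C$-orbit of $z_N$ and all states supported on $\Pi^-$.

*Failure.* If $z_N$ is in the basin of $\Pi^-$ for $C$, then by Lemma 3(b) the initial state is in the basin of $\Pi^-$ for $A_\gamma$, for all small $\gamma$.

*Success.* Suppose that $z_N$ is in the basin of $\Pi^+$ for $C$. By Lemma 3(a), for all small $\gamma$ the $A_\gamma$-orbit reaches a state whose conditional inner state $(\hat x,\hat y)$ lies in the trap of $\Pi^+$. Recall that the margin $\mu$ of this trap is valid at all levels $1,\ldots,N$.

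While $(\hat x,\hat y)$ is in the trap, condition on the number of inner actions in a sample. Every inner row receives $0$ against $j^\star$, so $r^+$ has the highest utility among the inner rows. For columns, a sample containing $i^\circ$ favors $j^\circ$ over every other inner column by at least $\gamma$. A sample containing an inner row but not $i^\circ$ favors it by at least $\gamma\mu$ in expectation. Hence

$$w_{j^\circ}-w_j\ge\gamma\min(1,\mu)\,(1-x_{i^\star})\qquad\text{for all inner }j\ne j^\circ.$$

So $(\hat x,\hat y)$ never leaves the trap.

If $\int(1-x_{i^\star})\,dt$ is finite, then $x_{i^\star}\to1$, because its derivative is bounded. Otherwise $\hat y_{j^\circ}\to1$. Row $i^\circ$ then has utility at least $b-\gamma-o(1)$, whereas inner rows have at most $b-2\gamma$. In both cases the mass of the inner rows tends to zero.

It follows that $w_{j^\star}\ge b-o(1)$, while every other column has utility at most $b-\gamma$. Thus $y_{j^\star}\to1$. Then $u_{i^\star}\to1$, while every other row has utility at most $b$, so $x_{i^\star}\to1$.

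*Probabilities.* By Fatou's lemma, we can fix $\gamma$ at a loss of at most $\eta$ in the probability of each outcome at each level $N\le M$. By Lemma 2 and Fatou's lemma, we lose at most another $\eta$ in passing to Equation 1 for $A=A_\gamma+L$ with $L$ large, or to Equation 2 with $\tau$ small. In either model, the learners succeed with probability at least $p_N\Pr(\mathcal H_N)-3\eta$ and fail with probability at least $(1-p_N)\Pr(\mathcal H_N)-3\eta$. Equation 11 completes the proof. ■

By Theorem 1, an error of at least $e^{-\lambda_N}$ is unavoidable whenever $p_N=0$. The term $\Gamma(\lambda_N)$ is therefore optimal up to its cubic factor, and this locates the threshold.

**Corollary 1** *For $\delta,\varepsilon\in(0,1)$, let $M^*(n,\delta,\varepsilon)$ be the largest $M$ such that every vector in $[0,1]^M$ is within $\varepsilon$, in each coordinate, of $(P_1(A),\ldots,P_M(A))$ for some $n\times n$ game $A$ with positive entries and gap at least $\delta$. Then*

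$$\frac{2\ln(1/\delta)}{\Gamma^{-1}(\varepsilon)}\le\liminf_{n\to\infty}\frac{M^*}n\le\limsup_{n\to\infty}\frac{M^*}n\le\frac{2\ln(1/\delta)}{\ln(1/\varepsilon)}.$$

*The ratio of the outer terms tends to $1$ as $\varepsilon\to0$.*

**Proof** Matching $p_M=0$ requires $e^{-\lambda_M}\le\varepsilon$ by Theorem 1, which is the upper bound. If $c<2\ln(1/\delta)/\Gamma^{-1}(\varepsilon)$, then $\Gamma(\lambda_N)\le\Gamma(2\ln(1/\delta)/c)<\varepsilon$ for all $N\le cn$. Theorem 2, applied with the remaining slack as its error, gives the lower bound. Finally, $\Gamma^{-1}(\varepsilon)=\ln(1/\varepsilon)+O(\ln\ln(1/\varepsilon))$. ■

## 6. Discussion and Conclusions

The convergence theorem for lenient learners rests on a simple event: each agent samples the teammate's optimal action often enough from the outset. Our results show that, in large games, almost nothing more can be guaranteed at levels where this event is very unlikely. Throughout that range, the success probabilities at all other levels place essentially no constraint on the success probability at a given level. In particular, a team that almost always succeeds without lenience may almost always fail at every level from $2$ up to a constant multiple of $n$. A general claim that more lenience helps thus needs assumptions beyond deterministic rewards and a well-separated optimum.

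These are worst-case results about infinite-population models. Our games have many duplicated actions and payoff differences on widely separated scales, so convergence is very slow. The CCEA result adds a large constant to all payoffs, and the Q-learning result needs a temperature that is small in terms of the game. We make no claim about finite populations, a temperature fixed in advance, or typical games.

Two questions remain. The first is the exact description of the attainable success probabilities when $\lambda_N$ is of order one, where $e^{-\lambda_N}$ and $\Gamma(\lambda_N)$ differ substantially. The second is to find a natural class of games, containing the Climb and Penalty benchmarks, in which the success probability provably increases with $N$.

## References

Gabriel P. Andrade, Rafael Frongillo, and Georgios Piliouras. Learning in matrix games can be arbitrarily complex. In *Conference on Learning Theory*, pages 159–185, 2021.

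Srinivas Arigapudi, Yuval Heller, and Igal Milchtaich. Instability of defection in the prisoner's dilemma under best experienced payoff dynamics. *Journal of Economic Theory*, 197:105174, 2021.

Daisuke Hirota. When basin probabilities become noncomputable in replicator dynamics. arXiv:2612.02944, 2026.

Władysław Kulpa. The Poincaré–Miranda theorem. *American Mathematical Monthly*, 104(6):545–550, 1997.

Zhiyuan Li. A unified perspective on cooperative multi-agent reinforcement learning. arXiv:2612.35016, 2026.

Gregory Palmer, Karl Tuyls, Daan Bloembergen, and Rahul Savani. Lenient multi-agent deep reinforcement learning. In *International Conference on Autonomous Agents and Multiagent Systems*, 2018.

Ioannis Panageas and Georgios Piliouras. Average case performance of replicator dynamics in potential games via computing regions of attraction. In *ACM Conference on Economics and Computation*, 2016.

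Liviu Panait. Theoretical convergence guarantees for cooperative coevolutionary algorithms. *Evolutionary Computation*, 18(4), 2010.

Liviu Panait, Karl Tuyls, and Sean Luke. Theoretical advantages of lenient learners: An evolutionary game theoretic perspective. *Journal of Machine Learning Research*, 9:423–457, 2008.

Donald G. Saari. A dictionary for voting paradoxes. *Journal of Economic Theory*, 48(2):443–475, 1989.

Ermo Wei and Sean Luke. Lenient learning in independent-learner stochastic cooperative games. *Journal of Machine Learning Research*, 17:1–42, 2016.

R. Paul Wiegand. *An Analysis of Cooperative Coevolutionary Algorithms*. PhD thesis, George Mason University, 2004.
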